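# Three LMS Filters with Randomized Coefficients Feedback Track the Best Slowly Varying Step Size on Bounded Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coefficients feedback was proposed so that a few LMS filters could do the work of one whose step size is always well tuned. The evidence for this has been an approximate steady-state analysis and simulations. We prove a guarantee of this kind that needs no statistical model. We assume bounded data, a known horizon $T$, and coefficients kept in a bounded convex set by projection, all normalized to unit scale. We construct a randomized combination of three LMS filters and compare it with an LMS filter using any step sizes in $[0,\mu]$, $\mu\le1$, of total variation $\mu V$. On every data sequence fixed in advance, its expected cumulative squared error is larger by at most $O(\mu T/J+J^{36}(1+V)/\mu)$, where the design parameter $J$ is of order $\log T$ or larger. The step sizes may be chosen in hindsight, and the combination knows neither $\mu$ nor $V$. The result holds for all smooth convex costs with bounded gradients. Over that class, the second term is necessary up to the power of $J$, however many filters are used. The large exponent makes the guarantee asymptotic.

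## I. Introduction

The step size of an LMS filter balances how fast it follows a changing system against how much noise it lets through. The right value depends on the input, the noise, and the drift, which are rarely known and may change during operation [2]. Variable step size (VSS) rules estimate it online [3]–[5]. Combinations of adaptive filters instead run several candidates and let a supervisor mix their outputs [6], [7].

A pool of independent filters is only guaranteed to match its own members. Chamon and Lopes [1] proposed to go further by cyclically overwriting the components with the combined coefficients. They observed that feedback at every iteration produces a VSS filter, and argued that the supervisor then selects the optimal step size of the random walk model [1, Thm. 1]. Their argument relies on separation and small-variance approximations. It leaves open the underlying question: *can a fixed number of filters do as well as the best sequence of step sizes, whatever the data?*

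The closest rigorous results come from online learning. Gradient filters have worst-case guarantees against fixed and moving coefficient vectors [8], [9]. A pool of $\Theta(\log T)$ step sizes attains the minimax regret against every moving vector [10], and can do so with one projection per iteration [11]. Lu and Hazan [12] reduce the pool to $O(\epsilon^{-1}\log\log T)$ learners for related guarantees, at the price of a factor $T^{O(\epsilon)}$.

These bounds do not say that the learner is as good as a tuned filter. If the system moves by $\delta$ per sample, they give an excess error of order $\delta^{1/2}$, or $\delta^{2/3}$ when curvature is used [13]. A tuned LMS filter has excess error of order $\delta$ in the random walk model [2, Lemma 7.5.1]. We know of no earlier method that matches the tuned filter on arbitrary data with a bounded number of components.

This work answers the question for bounded data and slowly varying step sizes by

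- showing that a slightly faster filter imitates a slower one from any initial condition (Lemma 1);
- using random bursts of adaptation to let one filter watch all step sizes at once (Propositions 2 and 3);
- proving that three filters compete with every slowly varying step size sequence, with leading constant one (Theorem 1);
- showing that, for smooth convex costs, the price paid for step size changes is optimal up to logarithms (Proposition 1).

Several ingredients are borrowed. Cyclic feedback and the saturated supervisor come from [1]. The alarm is a variant of Page's cumulative sum test [14], applied on dyadic intervals as in [15]. Candidates are selected by exponential weights with exploration and weight sharing [16], [17]. Copying coefficients while searching over step sizes also appears in population based training [18].

**Notation**: Vectors are boldface, $(a)_+=\max(a,0)$, and $a(I)=\sum_{i\in I}a_i$ for an interval of iterations $I$. The letter $C$ denotes absolute constants.

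## II. Combinations of Adaptive Filters

### A. The component filters

Let $\mathcal W\subset\mathbb R^M$ be closed and convex, with Euclidean projection $\Pi$. A filter with step sizes $\mu_i$ and costs $f_i$ is the recursion

$$\mathbf r_i=\Pi\big[\mathbf r_{i-1}-\mu_i\nabla f_i(\mathbf r_{i-1})\big],\qquad \mathbf r_0\in\mathcal W. \tag{1}$$

We make two assumptions.

**A.1** (*Boundedness and smoothness*) The diameter of $\mathcal W$ is at most 1. Each $f_i$ is convex with 1-Lipschitz gradient on $\mathbb R^M$, and $\|\nabla f_i\|\le1$ on $\mathcal W$.

**A.2** (*Oblivious data*) The costs $f_1,\dots,f_T$ are fixed before the combination draws its random numbers.

For LMS, take $\|\mathbf u_i\|\le1$, $|d(i)|\le1$, and coefficients $\mathbf w$ in the unit ball. As a function of $\mathbf w/2$, the cost $[d(i)-\mathbf u_i^T\mathbf w]^2/8$ satisfies A.1, and (1) is projected LMS with step size $\mu_i$. This includes any ordinary LMS filter whose coefficients stay in the ball. No independence, stationarity, or excitation is assumed.

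The first lemma combines the telescoping argument of [9] with the cocoercivity of gradients.

**Lemma 1.** *Let $\mathbf r$ have step sizes $\mu_i\in[0,1]$ and let $\mathbf y$ have step sizes $\mu_i+\delta_i$, $\delta_i\ge0$. Put $\Delta_i=f_i(\mathbf y_{i-1})-f_i(\mathbf r_{i-1})$. Under A.1, on every interval $I$ and from any initial conditions,*

$$\sum_{i\in I}\delta_i\Delta_i\le\frac12+\sum_{i\in I}\delta_i^2. \tag{2}$$

*If $0<\delta\le\delta_i\le\delta'$ on $I$, then also*

$$\Delta(I)\le\frac1{2\delta}+\frac1{2\delta^2}\sum_{i,i+1\in I}|\delta_{i+1}-\delta_i|+\delta'|I|. \tag{3}$$

*Proof.* Let $\mathbf e_i=\mathbf y_i-\mathbf r_i$, $\mathbf a=\nabla f_i(\mathbf y_{i-1})$, and $\mathbf b=\mathbf a-\nabla f_i(\mathbf r_{i-1})$. Since $\Pi$ is nonexpansive,

$$\|\mathbf e_i\|^2\le\|\mathbf e_{i-1}\|^2-2\mu_i\mathbf e_{i-1}^T\mathbf b-2\delta_i\mathbf e_{i-1}^T\mathbf a+2\mu_i^2\|\mathbf b\|^2+2\delta_i^2 .$$

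Convexity gives $\mathbf e_{i-1}^T\mathbf a\ge\Delta_i$. Smoothness gives $\mathbf e_{i-1}^T\mathbf b\ge\|\mathbf b\|^2$ [19, Thm. 2.1.5]. Hence

$$2\delta_i\Delta_i\le\|\mathbf e_{i-1}\|^2-\|\mathbf e_i\|^2+2\delta_i^2.$$

Summing yields (2). Dividing by $2\delta_i$ and summing by parts, with $\|\mathbf e_i\|\le1$, yields (3). ∎

### B. The topology

We use a *main filter* $\mathbf x$, a *probe* $\mathbf y$, and a *scout* $\mathbf z$. They interact through feedback, which overwrites the coefficients of one filter with those of another. At iteration $i$, before seeing $f_i$, the combination outputs

$$\mathbf w_{i-1}=(1-\eta_i)\mathbf x_{i-1}+\eta_i\mathbf y_{i-1},\qquad \eta_i\in[0,1].$$

The *gain* of any filter $\mathbf v$ over the main filter is

$$g^{v}_i=f_i(\mathbf x_{i-1})-f_i(\mathbf v_{i-1})\in[-1,1].$$

By convexity, $g_i^w\ge\eta_i g_i^y$.

### C. The supervisor

A *supervisor with rate $\alpha$* has a state $s\in[0,1]$, initially zero. On input $b_i\in[-1,1]$, it sets $s_i$ to the point of $[0,1]$ nearest to $s_{i-1}+\alpha b_i$. It also records the *overflow* $o_i=(s_{i-1}+\alpha b_i-1)_+$.

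**Lemma 2.** *For every $t$ and every interval $I$,*

$$\sum_{i\le t}s_{i-1}b_i\ge\frac1\alpha\sum_{i\le t}o_i-\frac\alpha2\sum_{i\le t}b_i^2, \tag{4}$$

$$o(I)\ge\alpha\,b(I)-1. \tag{5}$$

*Proof.* Sum the inequality $(s_{i-1}+\alpha b_i)^2\ge s_i^2+2o_i$ to obtain (4). Sum $s_i\ge s_{i-1}+\alpha b_i-o_i$ over $I$ to obtain (5). ∎

## III. Randomized Coefficients Feedback

Lemma 1 suggests dividing time into epochs and trying one step size in each. The epochs must be long, since every restart has a cost. During a long epoch, however, an untried step size may gain a great deal. The scout's task is to end the epoch before this happens.

Fix a power of two $J\ge\max(512,\,1+\log_2T)$. Let $\beta_0$ be the smallest power of two with $\beta_0^2T\ge J^{21}$. We assume $\beta_0\le1/J$, since otherwise $T<J^{23}$ and any output in $\mathcal W$ satisfies Theorem 1 below.

### A. Stages and epochs

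The main filter runs with step size $\beta$, initially $\beta_0$. The iterations with a given $\beta$ form a *stage*. A stage is divided into *epochs* of length at most

$$h=J^9/\beta^2 .$$

At the start of each epoch, $\mathbf x$ is fed back to $\mathbf y$ and $\mathbf z$, and all supervisors are reset to zero.

Each epoch earns a *credit* $\Gamma$, defined below, which lies between zero and its length. A stage is *completed* at the end of the first epoch in which its total credit reaches $J\beta T$. Then $\beta$ is doubled. The total credit is at most $T$, so $\beta\le2/J$ throughout.

### B. The scout

Number the iterations of the epoch from 1 to $h$. A *block* is a dyadic interval $\{(k-1)\ell+1,\dots,k\ell\}$, where $\ell$ is a power of two. A *level* is a number $\rho\in\{2\beta,4\beta,\dots,1\}$. A *type* is a pair $\tau=(\rho,\ell)$ with $\ell\le\rho^{-2}$. There are at most $J/2$ levels and $J$ lengths, hence at most $J^2/2$ types.

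For each type $(\rho,\ell)$, each block of length $\ell$ is independently *marked* with probability

$$p_\rho=\frac1{\rho^2h}\le J^{-9}.$$

Let $\xi_i^\tau\in\{0,1\}$ indicate whether the block containing $i$ is marked for $\tau$. The scout uses the step size

$$\sigma_i=\sum_{\tau=(\rho,\ell)}\rho\,\xi_i^\tau .$$

Each type has a supervisor $s^\tau$ with rate $\rho$ and input $\xi_i^\tau g_i^z$. An *alarm* occurs when the total overflow of these supervisors reaches $4J^2$. The epoch ends at the alarm, after $h$ iterations, or at time $T$, whichever comes first.

### C. The probe

In each epoch the probe works in one *mode* and has its own supervisor $s$, with input $g_i^y$.

- **Fixed mode $\rho$.** Here $\rho$ belongs to the grid $\{2(1+1/J)^{-k}:k\ge0\}\cap[\beta_0/J,2]$. The probe has step size $\rho$ and $s$ has rate $\rho/J^2$.
- **Cyclic mode $\tau=(\rho,\ell)$.** At the start of every block of length $\ell$, the scout's $\mathbf z$ and $s^\tau$ are fed back to $\mathbf y$ and $s$. The probe has step size $\sigma_i+\rho(1-\xi_i^\tau)$ and $s$ has rate $\rho$.

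A cyclic mode thus does in every block what the scout would do if that block were marked. The grid has at most $J^2/2$ points, so the number $n$ of modes is at most $J^2$.

A final supervisor $\lambda$ has rate $\beta/J$ and input $s_{i-1}g_i^y$. The supervising parameter is $\eta_i=\lambda_{i-1}s_{i-1}$. The credit $\Gamma$ is $J/\beta$ times the overflow of $\lambda$ during the epoch.

### D. Choice of the mode

Put $\gamma=J^{-2}$ and $\kappa=J^{13}\beta h$. Each mode has a weight, set to 1 at the start of each stage. At the start of an epoch, with probability $\gamma$, the combination *explores* a uniformly random mode. Otherwise it draws a mode with probability proportional to its weight.

After an exploring epoch, the weight of the explored mode is multiplied by $\exp[\gamma\min(\Gamma,\kappa)/\kappa]$. After every epoch, $1/(nT)$ times the total weight is added to each weight.

The combination stores three coefficient vectors and $O(J^2)$ scalars. An iteration takes three updates of the form (1), three cost evaluations, and $O(J^2)$ scalar operations. For LMS with the smallest admissible $J$, this is $O(M+\log^2T)$.

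## IV. Tracking Performance

**Theorem 1.** *Assume A.1 and A.2, and let $\mu\in(0,1]$. Let $\mathbf r$ be any filter (1) with step sizes $\mu_i\in[0,\mu]$, and put $V=\mu^{-1}\sum_{i<T}|\mu_{i+1}-\mu_i|$. The combination of Section III satisfies*

$$\mathbb E\sum_{i=1}^Tf_i(\mathbf w_{i-1})\le\sum_{i=1}^Tf_i(\mathbf r_{i-1})+C\left[\frac{\mu T}{J}+\frac{J^{36}(1+V)}{\mu}\right]. \tag{6}$$

The reference filter may be chosen with knowledge of all the data. In particular, its step sizes may be those produced by any VSS rule.

The factor $1/J$ in (6) is what makes the comparison sharp. In the usual tracking model, an LMS filter already has an excess mean-square error (EMSE) at least proportional to $\mu$ [2, Lemma 7.5.1]. A slack of $\mu T$ would therefore lose a constant factor in EMSE, whereas $\mu T/J$ loses a vanishing fraction.

**Corollary 1.** *Let $d(i)=\mathbf u_i^T\mathbf w_i^o+v(i)$ be random data, independent of the combination's random numbers, with $\|\mathbf u_i\|,\|\mathbf w_i^o\|,|d(i)|\le1$. Suppose $v(i)$ has zero mean given $\mathbf u_i$, $\mathbf w_i^o$, and the past. Let $\zeta$ be the EMSE of the LMS combination on the unit ball, averaged over $T$ iterations. Let $\zeta_r$ be that of any causal projected VSS-LMS filter with step sizes in $[0,\mu]$, $\mu\le1$. Then*

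$$\zeta\le\zeta_r+C\left[\frac\mu J+\frac{J^{36}(1+\mathbb EV)}{\mu T}\right].$$

*Proof.* Apply (6) given the data, take expectations, and subtract $\sum_i\mathbb Ev(i)^2$ from both cumulative squared errors. ∎

Take the smallest admissible $J$ and let $T\to\infty$. Then $\zeta\le(1+o(1))\zeta_r$ whenever $\zeta_r/\mu$ is bounded away from zero and $\mu^2T\gg(1+\mathbb EV)\log^{36}T$. This is the behavior sought in [1], here for arbitrary input correlation and arbitrary bounded drift. The unbounded Gaussian model of [1] is not itself covered.

Any bound known for a tuned filter also passes to the combination, up to the slack in (6). For example, a fixed step size has regret at most $(1+2P)/(2\mu)+\mu T/2$ against a coefficient path of length $P$, by the argument of [9]. Under A.1 and A.2, the combination therefore has expected regret at most $\sqrt{(1+C/J)(2P+CJ^{36})T}$ against every such path.

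The next result shows that the second term of (6) is not caused by the small pool.

**Proposition 1.** *Let $\mu\in(0,1]$, let $k\ge1$ be an integer, and let $T\ge305k/\mu^2$. For any causal randomized algorithm on $\mathcal W=[-\frac12,\frac12]$, there are linear costs satisfying A.1 and a filter with $\mu_i\in\{0,\mu\}$ and $V\le2k$ against which the expected regret is at least $k/\mu$.*

*Proof.* See Appendix A. ∎

At the smallest such $T$, the first term of (6) is only $O(k/(J\mu))$. Over the class A.1, the second term is thus optimal up to the power of $J$.

We prove Theorem 1 in three parts. We first bound the gain of the reference filter within an epoch (Section IV-A). We then show that the combination collects this gain in stages with $\beta<4\mu$ (Section IV-B). Finally, we show that faster stages are paid for by the credit that led to them (Section IV-C).

Write $V(I)$ for the part of $V$ due to consecutive iterations inside $I$. Let $R_\beta$ be the regret against $\mathbf r$ during stage $\beta$, taken as zero if the stage is not reached. Applying (4) to $\lambda$ gives

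$$R_\beta\le\sum_{I\text{ in stage }\beta}\big[g^r(I)-\Gamma\big]+\frac{\beta T}{2J}. \tag{7}$$

### A. Component filters analysis

Condition on everything before an epoch. The marks then determine its extent $I$ and the credit $\Gamma_m$ that each mode $m$ would earn. The mode is drawn independently of the marks, and each mode has probability at least $\gamma/n\ge J^{-4}$.

Two propositions describe the scout. The first says that alarms are usually justified.

**Proposition 2.** *With conditional probability at least $1/2$, the epoch has length $h$, or ends at time $T$, or has $\Gamma_m\ge\beta h/2$ for some cyclic mode $m$.*

*Proof.* See Appendix B. ∎

The second says that an alarm comes before any step size gains too much.

**Proposition 3.** *Let $\mathbf v$ start from $\mathbf x$ at the beginning of the epoch and have constant step size $\nu\in(0,1]$. With conditional probability at least $1-e^{-J^2}$,*

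$$g^v(I)\le128J^6\max(\nu,\beta)\,h .$$

*Proof.* See Appendix C. ∎

*Number of epochs.* Call an epoch productive if it has length $h$, ends at $T$, or earns at least $\beta h/2$. A stage has at most $T/h+2JT/h+2\le5JT/h$ productive epochs. By Proposition 2, each epoch is productive with conditional probability at least $J^{-4}/2$. Hence

$$\mathbb E[\text{number of epochs in stage }\beta]\le10J^5T/h. \tag{8}$$

From here until Section IV-C, assume $\mu\ge\beta_0/2$ and $\beta<4\mu$.

*A cap on the gain of $\mathbf r$.* Put $K=J^7\max(\mu,\beta)h$ and

$$X_I=\Big(g^r(I)-\frac{1+V(I)}{\mu}-K\Big)_+ .$$

If $\mu>1/2$, then $X_I=0$ because $g^r(I)\le h$. Otherwise, take $\nu=2\mu$ in Proposition 3. By (3),

$$g^r(I)\le g^v(I)+\frac{1+V(I)}{2\mu}+2\mu h.$$

Thus $X_I=0$ on the event of Proposition 3. Since $X_I\le h\le2^J$, the conditional mean of $X_I$ is at most 1.

*Imitation by fixed modes.* Split $\{1,\dots,T\}$ greedily into *pieces* on which $\mu_i$ stays within $\mu/J$ of its value $\mu_{i_0}$ at the start of the piece. There are at most $1+JV$ pieces. Assign to each the smallest grid point $\rho\ge(k+3)\mu/J$, where $k=\lfloor J\mu_{i_0}/\mu\rfloor$. Then, on that piece,

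$$\mu/J\le\rho-\mu_i\le6\mu/J,\qquad 3\mu/J\le\rho\le2\mu .$$

At most $J+1$ different modes are assigned.

Suppose the epoch $I$ meets $N_I$ pieces, whose modes form the set $\mathcal A_I$. Let $I'$ be the intersection of $I$ with a piece of mode $\rho$, and let $\mathbf y$ be the probe run in that mode throughout $I$. By (3),

$$g^r(I')\le g^y(I')+\frac J{2\mu}+\frac{J^2V(I')}{2\mu}+\frac{6\mu|I'|}J .$$

Apply (5) to $\lambda$, then (4) and (5) to $s$. Summing over the parts $I'$ of mode $\rho$, we get

$$\Gamma_\rho\ge\sum_{I'}\Big[g^y(I')-\frac{J^2}\rho\Big]-\frac{\rho|I|}{2J^2}-\frac J\beta .$$

Add these bounds over $\rho\in\mathcal A_I$, use $1/\mu<4/\beta$, and combine the result with the cap. This gives

$$g^r(I)\le\min\Big\{K,\sum_{\rho\in\mathcal A_I}\Gamma_\rho\Big\}+E_I, \tag{9}$$

where

$$E_I=X_I+\frac{8\mu|I|}J+\frac{J^3[N_I-1+V(I)]}\mu+\frac{5J^3}\beta .$$

We have $\sum_I(N_I-1)\le JV$. By (8) and $h=J^9/\beta^2$, the first and last terms of $E_I$ contribute at most $C\beta T/J$ per stage in expectation. Summing over all stages with $\beta<4\mu$ yields

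$$\mathbb E\sum_IE_I\le C\Big[\frac{\mu T}J+\frac{J^4V}\mu\Big]. \tag{10}$$

### B. Supervisor analysis

Let $Y_I$ denote the minimum in (9). We compare $\sum_IY_I$ with the credit of a stage in two cases.

*Case $\mu>J^6\beta$.* Here exploration alone completes the stage early enough. Given the past and the marks,

$$\mathbb E\min(\Gamma,K)\ge J^{-4}\sum_m\min(\Gamma_m,K)\ge J^{-4}Y_I .$$

The credit before the last epoch of a stage is below $J\beta T$, so $\sum_I\min(\Gamma,K)\le J\beta T+K$. Therefore

$$\mathbb E\sum_IY_I\le J^5\beta T+J^{11}\mu h. \tag{11}$$

The values of $\beta$ and $h$ form geometric sequences, and $h\le T/J^{12}$. The right side of (11) therefore sums to at most $C\mu T/J$ over these stages.

*Case $\mu\le J^6\beta$.* Now $K\le\kappa$. Write $\hat\Gamma_m=\min(\Gamma_m,\kappa)$, and let $m_I$ be the mode of the piece containing the first iteration of $I$. At most $JV$ epochs meet more than one piece, so

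$$\sum_IY_I\le\sum_I\hat\Gamma_{m_I}+\kappa JV .$$

Let $\pi_m$ be the normalized weights at the start of an epoch. They satisfy $\pi_m\ge1/(2nT)$. Exploring mode $m$ raises the logarithm of its weight by $\gamma\hat\Gamma_m/\kappa$. It raises the logarithm of the total weight by at most $(1+\gamma)\gamma\pi_m\hat\Gamma_m/\kappa$. Weight sharing raises the latter by at most 1 over the whole stage.

The sequence $m_I$ consists of at most $1+JV$ constant runs. On each run, compare the weight of $m_I$ with the total weight. With $\chi_{I,m}$ indicating that epoch $I$ explores $m$, we obtain

$$\frac\gamma\kappa\sum_I\chi_{I,m_I}\hat\Gamma_{m_I}\le(1+JV)\ln(2nT)+1+\frac{(1+\gamma)\gamma}\kappa\sum_{I,m}\chi_{I,m}\pi_m\hat\Gamma_m .$$

Given the past and the marks, $\chi_{I,m}$ has mean $\gamma/n$, and $\min(\Gamma,\kappa)$ has mean at least $(1-\gamma)\sum_m\pi_m\hat\Gamma_m$. Since $\ln(2nT)+1\le J$ and $n/\gamma^2\le J^6$,

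$$\mathbb E\sum_I\hat\Gamma_{m_I}\le(1+3\gamma)\,\mathbb E\sum_I\min(\Gamma,\kappa)+\kappa J^7(1+JV).$$

Now use $\sum_I\min(\Gamma,\kappa)\le J\beta T+\kappa$ and $\kappa=J^{22}/\beta$ to get

$$\mathbb E\sum_I(Y_I-\Gamma)\le\frac{3\beta T}J+\frac{CJ^{30}(1+V)}\beta. \tag{12}$$

Over these stages, $\sum\beta\le8\mu$ and $\sum1/\beta\le2J^6/\mu$.

Combining (7) with (9)–(12) gives nonnegative numbers $b_\beta$ such that

$$\mathbb ER_\beta\le b_\beta,\qquad\sum_{\beta<4\mu}b_\beta\le C\Big[\frac{\mu T}J+\frac{J^{36}(1+V)}\mu\Big]. \tag{13}$$

### C. Global analysis

Now let $\mu\in(0,1]$ be arbitrary and consider a stage with $\beta\ge2\mu$. Let $V_\beta$ be the part of $V$ inside it, and put $D_\beta=R_\beta-V_\beta/\mu$.

Apply (3) to the main filter, with $\delta_i\in[\beta/2,\beta]$. The total gain of $\mathbf r$ in the stage is at most $1/\beta+2\mu V_\beta/\beta^2+\beta T$. Let $Z_\beta$ indicate that the stage is completed. Since $\beta^2T\ge1$, (7) gives

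$$D_\beta\le3\beta T-J\beta T\,Z_\beta. \tag{14}$$

A completed stage thus has $D_\beta\le-6\beta T$. Backward induction over the stages shows that

$$\sum_{\beta'\ge\beta}D_{\beta'}\le3\beta T\cdot\mathbb I\{\text{stage }\beta\text{ is reached}\}. \tag{15}$$

If $\mu<\beta_0/2$, then (15) applies to the first stage. The regret is at most $V/\mu+3\beta_0T\le(V+6J^{21})/\mu$, which proves (6).

Otherwise, let $\beta_*$ be the power of two in $[2\mu,4\mu)$. By (15) and then (14),

$$\sum_{\beta>\beta_*}D_\beta\le6\beta_*T\,Z_{\beta_*}\le\frac6J\big(3\beta_*T-D_{\beta_*}\big).$$

The total regret is therefore at most

$$\sum_{\beta<\beta_*}R_\beta+\Big(1-\frac6J\Big)D_{\beta_*}+\frac{18\beta_*T}J+\frac V\mu .$$

Take expectations and use $D_{\beta_*}\le R_{\beta_*}$ and (13). This proves Theorem 1. ∎

## V. Conclusion

With randomized coefficients feedback, three projected filters compete with every slowly varying step size sequence on bounded data. The number of filters does not depend on the horizon, the accuracy, or the range of step sizes. The exponent 36 has not been optimized, and we make no claim about performance at practical horizons. The slack in (6) also scales with the largest step size of the reference. Natural next questions are whether the projection can be removed and whether two filters suffice.

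## Appendix A: Proof of Proposition 1

Use costs $f_i(w)=-\epsilon_iw$ in $k$ consecutive rounds, followed by zero costs. Each round has $\lceil1/\mu\rceil$ iterations with $\epsilon_i=1$, then as many with $\epsilon_i=-1$, and then $L=\lceil300/\mu^2\rceil$ independent uniform signs with sum $S$. A round has length at most $305/\mu^2$.

The reference uses step size $\mu$ in the first phase if $S\ge0$, and in the second phase otherwise. It uses step size zero elsewhere, so $V\le2k$. It enters the third phase at the endpoint with the sign of $S$, and its cost there is $-|S|/2$.

By Hölder's inequality, $\mathbb E|S|\ge(\mathbb ES^2)^{3/2}/(\mathbb ES^4)^{1/2}\ge\sqrt{L/3}\ge10/\mu$. A causal algorithm has expected cost zero in the third phase and gains at most $4/\mu$ on the reference in the first two. Its expected regret is thus at least $1/\mu$ per round. Some fixed choice of signs attains the average. ∎

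## Appendix B: Proof of Proposition 2

Set $f_i=0$ after time $T$. Run the main filter, the scout, and the probes of all cyclic modes for $h$ iterations, ignoring the alarm.

Fix a type $\tau=(\rho,\ell)$. For its probe, let $G_t=\sum_{i\le t}s_{i-1}g_i^y$. Let $t_\tau$ be the first $t$ with $G_t\ge\beta h$, or $h$ if there is none. Let $O_\tau$ be the overflow of $s^\tau$ up to $t_\tau$.

On blocks marked for $\tau$, the pair $(\mathbf y,s)$ coincides with $(\mathbf z,s^\tau)$. Hence (4) gives

$$O_\tau\le\sum_{i\le t_\tau}\xi_i^\tau\Big(\rho\,s_{i-1}g_i^y+\frac{\rho^2}2\Big).$$

The variable $s_{i-1}g_i^y$ and the event $\{i\le t_\tau\}$ depend only on the marks of other types and on earlier blocks of type $\tau$. They are therefore independent of $\xi_i^\tau$. Since $G_{t_\tau}\le\beta h+1$,

$$\mathbb EO_\tau\le p_\rho\big[\rho(\beta h+1)+\rho^2h/2\big]\le2 .$$

By Markov's inequality, $\sum_\tau O_\tau<4J^2$ with probability at least $1/2$. On this event, an alarm at iteration $t$ implies $t_\tau<t$ for some $\tau$. That probe has reached $G\ge\beta h$ within the epoch. Applying (5) to $\lambda$, its credit is at least $\beta h-J/\beta\ge\beta h/2$. ∎

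## Appendix C: Proof of Proposition 3

We use Feige's inequality [20, Thm. 1]. If $U_1,\dots,U_k$ are independent, nonnegative, and have means at most 1, then for every $\delta>0$,

$$\Pr\Big[\sum_jU_j<\sum_j\mathbb EU_j+\delta\Big]\ge\min\Big(\frac\delta{1+\delta},\frac1{13}\Big).$$

As in Appendix B, run the filters for $h$ iterations ignoring the alarm. The sequence $a_i=g_i^v$ is deterministic given the past.

Put $\Theta=16J^2$. For a level $\rho$, call a block $B$ *$\rho$-heavy* if $|B|\le\rho^{-2}$ and $\rho\,a(B)\ge\Theta$. Let $n_\rho(U)$ be the largest number of disjoint $\rho$-heavy blocks inside a set $U$.

**Step 1: large gains require many heavy blocks.** For every block with $|B|\le\rho^{-2}$,

$$\rho\,a(B)\le\Theta\big[1+Jn_\rho(B)\big]. \tag{16}$$

This is clear if $n_\rho(B)=0$. Otherwise, the sub-blocks of $B$ that contain a heavy block form a tree. Its leaves are disjoint heavy blocks, so it has at most $Jn_\rho(B)$ nodes. No node has length one, since $\rho a_i\le1$. The halves of nodes that are not themselves nodes partition $B$. There are at most $1+Jn_\rho(B)$ of them and none is heavy, which proves (16).

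**Step 2: reduction to a claim about alarms.** A *family* is a set of pairs $(\rho,B)$ with disjoint blocks, in which $\rho\ge2\nu$ and $B$ is $\rho$-heavy. Its *mass* is $\sum p_\rho$. Let $t_0$ be the first time at which $[1,t_0]$ contains a family of mass at least $J^3$. We claim that if $t_0$ exists, an alarm occurs by $t_0$ with probability at least $1-e^{-J^2}$.

Granting the claim, with this probability the epoch $I=[1,t]$ has no family of mass $J^3$ or more inside $[1,t-1]$. Let $\rho$ be the power of two with $2\max(\nu,\beta)\le\rho<4\max(\nu,\beta)$. If $\rho>1$, the proposition follows from $a(I)\le h$.

Otherwise, $n_\rho([1,t-1])\le J^3\rho^2h$. The interval $[1,t-1]$ splits into at most $\rho^2h+J$ blocks of length at most $\rho^{-2}$. By (16),

$$\rho\,a(I)\le1+\Theta\big(\rho^2h+J+J^4\rho^2h\big)\le32J^6\rho^2h ,$$

which gives the proposition. It remains to prove the claim.

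**Step 3: shorter bursts do not hide a heavy block.** Choose a family $\mathcal F$ of maximum mass in $[1,t_0]$, and fix $(\rho,B)\in\mathcal F$. For every level $\rho'$,

$$p_{\rho'}\,n_{\rho'}(B)\le J^{-9}. \tag{17}$$

For $\rho'\ge\rho$, maximality gives $p_{\rho'}n_{\rho'}(B)\le p_\rho$. In particular, $n_\rho(B)=1$. For $\rho'<\rho$, every $\rho'$-heavy block in $B$ is also $\rho$-heavy, so $n_{\rho'}(B)\le1$. This proves (17).

Call a pair $(\rho',B')$ *inner* if $B'\subsetneq B$ and $(\rho',|B'|)$ is a type. Let $\xi$ denote its mark and put $\phi=\min\{\rho'a(B'),\Theta\}$. Define $X=\sum\xi\phi$, summed over inner pairs.

The inner blocks of any one type partition $B$, and $a(B)>0$. By (16), truncation at $\Theta$ lowers their sum by at most $2\Theta Jn_{\rho'}(B)$. Summing over types and using (17) gives

$$\mathbb EX\ge-2\Theta J^3\cdot J^{-9}\ge-1 .$$

Each centered term satisfies $(\xi-p_{\rho'})\phi\le\Theta$. This is immediate if $\phi\ge0$. If $\phi<0$, note that $B\setminus B'$ is a union of at most $J$ blocks. By (16) at level $\rho$, and since $a(B)>0$, we have $-a(B')\le J\Theta(1+J)/\rho$. Hence $p_{\rho'}|\phi|\le J\Theta(1+J)/(\rho\rho'h)\le\Theta$.

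Apply Feige's inequality to the variables $1-(\xi-p_{\rho'})\phi/\Theta$ with $\delta=1/4$. It gives

$$\Pr[X\ge-1-\Theta/4]\ge1/13 .$$

Next, let $\sigma_i'$ be the part of $\sigma_i$ due to inner pairs. Since $|B|\le\beta^{-2}$,

$$\mathbb E\sum_{i\in B}\sigma_i'^2\le\frac1{\beta^2}\Big[\frac{J^2}h+\frac{J^4}{\beta^2h^2}\Big]\le2J^{-7}.$$

Call $(\rho,B)$ *successful* if $B$ is marked at level $\rho$, $X\ge-1-\Theta/4$, and $\sum_{i\in B}\sigma_i'^2\le1$. The mark of $B$ is independent of the inner marks, so success has probability at least $p_\rho/26$. Success depends only on marks of blocks contained in $B$. These events are therefore independent across $\mathcal F$.

**Step 4: each success produces overflow.** On a successful $B$, write $\sigma_i=\bar\sigma+\sigma_i'$, where $\bar\sigma$ comes from marked blocks containing $B$. A level used on a block of length $\ell$ is at most $\ell^{-1/2}$. Thus, whatever those marks are,

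$$\rho\le\bar\sigma\le\sum_{k\ge0}2\,(2^k|B|)^{-1/2}\le7|B|^{-1/2}.$$

It follows that $\sum_{i\in B}\sigma_i^2\le100$. Apply (2) to $\mathbf z$ and $\mathbf v$ with $\delta_i=\sigma_i-\nu$. Since $\bar\sigma-\nu\ge\rho/2$,

$$\sum_{i\in B}(\sigma_i-\nu)g_i^z\ge(\bar\sigma-\nu)a(B)+X-101\ge\frac\Theta4-102\ge2J^2 .$$

For each type $\tau=(\rho',\ell)$, let $Q_\tau=\rho'\sum_{i\in B}\xi_i^\tau g_i^z$. The left side above equals $\sum_\tau Q_\tau-(\nu/\rho)Q_{(\rho,|B|)}$. This is a combination of at most $J^2$ of the $Q_\tau$ with coefficients in $[1/2,1]$, so some $Q_\tau\ge2$. By (5), the supervisor $s^\tau$ overflows by at least 1 during $B$.

The number of successes is a sum of independent indicators with mean at least $J^3/26\ge8J^2$. By Chernoff's bound, it is at least $4J^2$ with probability at least $1-e^{-J^2}$. The blocks of $\mathcal F$ are disjoint, so on this event an alarm occurs by $t_0$. ∎

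## References

[1] L. F. O. Chamon and C. G. Lopes, "Combination of LMS adaptive filters with coefficients feedback," arXiv:1608.03248, 2016.

[2] A. H. Sayed, *Adaptive Filters*. Wiley-IEEE Press, 2008.

[3] R. Kwong and E. Johnston, "A variable step size LMS algorithm," *IEEE Trans. Signal Process.*, vol. 40, 1992.

[4] V. J. Mathews and Z. Xie, "A stochastic gradient adaptive filter with gradient adaptive step size," *IEEE Trans. Signal Process.*, vol. 41, 1993.

[5] H. J. Kushner and J. Yang, "Analysis of adaptive step-size SA algorithms for parameter tracking," *IEEE Trans. Autom. Control*, vol. 40, 1995.

[6] A. Singer and M. Feder, "Universal linear prediction by model order weighting," *IEEE Trans. Signal Process.*, vol. 47, 1999.

[7] J. Arenas-García, A. Figueiras-Vidal, and A. H. Sayed, "Mean-square performance of a convex combination of two adaptive filters," *IEEE Trans. Signal Process.*, vol. 54, 2006.

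[8] N. Cesa-Bianchi, P. Long, and M. Warmuth, "Worst-case quadratic loss bounds for prediction using linear functions and gradient descent," *IEEE Trans. Neural Netw.*, vol. 7, 1996.

[9] M. Zinkevich, "Online convex programming and generalized infinitesimal gradient ascent," in *ICML*, 2003.

[10] L. Zhang, S. Lu, and Z.-H. Zhou, "Adaptive online learning in dynamic environments," in *NeurIPS*, 2018.

[11] P. Zhao, Y.-F. Xie, L. Zhang, and Z.-H. Zhou, "Efficient methods for non-stationary online learning," *J. Mach. Learn. Res.*, vol. 26, 2025.

[12] Z. Lu and E. Hazan, "On the computational efficiency of adaptive and dynamic regret minimization," arXiv:2207.00646, 2022.

[13] D. Baby and Y.-X. Wang, "Optimal dynamic regret in exp-concave online learning," in *COLT*, 2021.

[14] E. S. Page, "Continuous inspection schemes," *Biometrika*, vol. 41, 1954.

[15] A. Daniely, A. Gonen, and S. Shalev-Shwartz, "Strongly adaptive online learning," in *ICML*, 2015.

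[16] P. Auer, N. Cesa-Bianchi, Y. Freund, and R. Schapire, "The nonstochastic multiarmed bandit problem," *SIAM J. Comput.*, vol. 32, 2002.

[17] M. Herbster and M. Warmuth, "Tracking the best expert," *Mach. Learn.*, vol. 32, 1998.

[18] M. Jaderberg et al., "Population based training of neural networks," arXiv:1711.09846, 2017.

[19] Y. Nesterov, *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[20] U. Feige, "On sums of independent random variables with unbounded variance and estimating the average degree in a graph," *SIAM J. Comput.*, vol. 35, 2006.
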